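\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times,cite,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ME}{\mathscr{ME}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence to maximal elements of incomplete preferences: The limits of normal cone methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bueno, Cotrina and Garc\'ia gave a normal cone algorithm that converges to a maximal element of a preference relation, under assumptions that force the strict preference to have a utility function. We show that no algorithm extends this result to the Pareto relation of two smooth, strongly concave utilities in the plane. Here an algorithm receives, at each point it queries, one unit normal vector which it does not choose. It may use randomization and unlimited memory.

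For $m$ such utilities on $\R^n$, with fixed bounds on the Hessians and on the maximal elements, the outcome depends on $\min\{n,m\}$. If this number is one, a deterministic algorithm always converges to a maximal element. If it is two, the probability of doing so can be made positive on every instance, but cannot be bounded away from zero. If it is at least three, every algorithm fails almost surely on some instance. Nevertheless, the distance to the set of maximal elements can always be made $O(k^{-1/n})$ after $k$ queries. For the larger class of continuous partial orders with convex strict upper contour sets, the impossibility results hold even when the whole normal cone is revealed.
\end{abstract}

\section{Introduction}

Variational inequalities give a way of studying preference relations that have no utility function. The role of the gradient at $x$ is played by the normal cone $N(x)$ to the set of alternatives strictly preferred to $x$, see \cite{DV,MS}. Along these lines, Bueno, Cotrina and Garc\'ia \cite{BCG} proved that a continuous relation on $\R^n$ with convex strict upper contour sets has a maximal element on every non-empty compact convex set. They also studied the iteration
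\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\theta_kx_k^*,
\end{equation}
where $x_k^*$ is an arbitrary vector of bounded norm in a variant of $N(x_k)$, and showed that the whole sequence converges to a maximal element. This second result needs much more than the first. One of its assumptions makes the strict preference representable by a single utility function, as in quasiconvex minimization \cite{Kiwiel}. One may therefore ask whether a better use of the normal vectors gives convergence for a larger class of relations.

We show that this already fails for the simplest incomplete preferences, in which an alternative is better when it improves each of $m$ smooth, strongly concave utilities on $\R^n$. We fix bounds on the Hessians and on the maximal elements. We allow any method that queries points, receives at each one a unit normal vector not of its choosing, and produces a sequence of estimates. It \emph{succeeds} if the estimates converge to a maximal element. Theorems~\ref{thm:main} and~\ref{thm:positive} give the following classification.
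\begin{enumerate}
\item If $\min\{n,m\}=1$, a deterministic method succeeds on every instance.
\item If $\min\{n,m\}=2$, a randomized method succeeds with positive probability on every instance, but no method has a success probability bounded away from zero.
\item If $\min\{n,m\}\geq3$, every method has success probability zero on some instance.
\end{enumerate}
Maximal elements are not hard to approach in this class: a deterministic method is within $O(k^{-1/n})$ of one after $k$ queries. However, when $n,m\geq2$, any method that always approaches the set of maximal elements must, on some instance, accumulate at \emph{all} of a continuum of them (Theorem~\ref{thm:cluster}). For general continuous partial orders with convex strict upper contour sets, even the whole cone $N(x)$ does not suffice (Theorem~\ref{thm:cone}).

The closest lower bound that we know for normal cone methods is due to Scheinberg and Xiong \cite{SX}. It concerns complete and transitive preferences, and limits the speed of methods that stay in the span of the observed normals. Non-convergence of iterates is known for particular algorithms of convex optimization \cite{BCP,BP}, and there are topological obstructions for continuous dynamics in games \cite{MPPS,SFJP}. Our results put no such restriction on the method. For black-box fixed point problems, no bounded number of queries locates a point near a solution \cite[Theorem~2]{CLY}, but that difficulty is absent here.

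Our proofs use several earlier ideas. Moving a solution along a path that the method has not seen comes from Hirsch, Papadimitriou and Vavasis \cite{HPV}. The set $(A\times[0,1])\cup([0,1]\times A)$ is the device behind the counterexamples of Orevkov and Baigger in computable analysis, see \cite{BLMP}. Lemma~\ref{lem:avoid} is inspired by the measure arguments of Jockusch and Soare \cite{JS} and the study of cluster points in \cite{BGM}. The difference between items~2 and~3 resembles the one found in \cite{BGH} between the intermediate value theorem and weak K\H{o}nig's lemma, although our methods need not be computable. The algorithms in Section~\ref{sec:algo} rest on the homotopy method of Eaves \cite{Eaves}.

Section~\ref{sec:prelim} describes the relations and the methods. Section~\ref{sec:lower} contains the impossibility results, and Section~\ref{sec:algo} the algorithms that complete the classification.

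\section{Preliminaries}\label{sec:prelim}

Let $\succeq$ be a relation on $\R^n$ with asymmetric part $\succ$. Following \cite{BCG}, we write
\[
U^s(x):=\{y:y\succ x\},\qquad N(x):=\{x^*:\inner{x^*}{y-x}\leq0\text{ for all }y\in U^s(x)\},
\]
and $\ME_\succeq:=\{x:U^s(x)=\emptyset\}$ for the set of maximal elements. The relation is \emph{convex$^s$} if every $U^s(x)$ is convex, and \emph{continuous} if all the sets $U^s(x)$ and $\{y:x\succ y\}$ are open. Open and closed Euclidean balls are denoted by $B(x,r)$ and $\overline B(x,r)$. Smooth means $C^\infty$.

We work with losses, that is, negatives of utilities.

\begin{definition}
The class $\cP(n,m)$ consists of the relations of the form
\[
x\succeq y\ \text{ if, and only if, }\ x=y\ \text{ or }\ \phi_i(x)<\phi_i(y)\text{ for }i=1,\dots,m,
\]
where each $\phi_i:\R^n\to\R$ is smooth, $\frac12I\leq\nabla^2\phi_i\leq2I$, and $\ME_\succeq\subset\overline B(0,10)$.
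\end{definition}

These relations are continuous, convex$^s$ partial orders. Repeating a function shows that $\cP(n,m)\subset\cP(n,m+1)$. For $c$ in the standard simplex $\Lambda\subset\R^m$ we put $\phi_c:=\sum_ic_i\phi_i$.

\begin{lemma}\label{lem:basic}
Let $\succeq$ belong to $\cP(n,m)$. A point $x$ is maximal if, and only if, $\nabla\phi_c(x)=0$ for some $c\in\Lambda$. At any other point, $N(x)$ is the convex cone generated by $\nabla\phi_1(x),\dots,\nabla\phi_m(x)$.
\end{lemma}
\begin{proof}
The positive multiples of the elements of $U^s(x)-x$ are exactly the vectors $v$ with $\inner{\nabla\phi_i(x)}{v}<0$ for all $i$. The two claims are thus Gordan's theorem and Farkas' lemma.
\end{proof}

\begin{definition}
A \emph{selection} for $\succeq$ is a Borel map $g:\R^n\to\R^n$ such that $g(x)=0$ if $x$ is maximal, and $g(x)$ is a unit vector of $N(x)$ otherwise. It is \emph{regular} if it is smooth outside $\ME_\succeq$. An \emph{instance} of $\cP(n,m)$ is a relation in this class together with a selection.
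\end{definition}

\begin{definition}
A \emph{method} consists of a random seed $\omega$ and measurable maps that give, for each $k\geq1$, a \emph{query} $x_k\in\R^n$ and an \emph{estimate} $z_k\in\R^n$ as functions of $\omega$ and the \emph{answers} $g(x_1),\dots,g(x_{k-1})$. It is \emph{deterministic} if it ignores $\omega$. It \emph{succeeds} if $(z_k)$ converges to a point of $\ME_\succeq$.
\end{definition}

The maps are defined for all sequences of answers, so a method can be run with any Borel field $g$. An instance is fixed before the seed is drawn. Note also that a method is told when it queries a maximal element.

We now compare this setting with \cite[Section~4]{BCG}. There, $\succeq$ is convex$^s$, has a maximal element, and admits a function $f:\R^n\times\R^n\to\R$ such that:
\begin{itemize}
\item[(a)] $f(x,y)<0$ exactly when $y\succ x$;
\item[(b)] $f(x,y)>0$ exactly when $x\succ y$;
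\item[(c)] $|f(x,y)|\leq L\|x-y\|$;
\item[(d)] for every $z$, $f(x,z)>f(y,z)$ exactly when $x\succ y$;
\item[(e)] $f(\cdot,y)$ is upper semicontinuous.
\end{itemize}
The vector $x_k^*$ in \eqref{eq:iter} is any element of norm at most $L$ of the Plastria-like normal cone $N_f(x_k)$, where
\[
N_f(x):=\{x^*:\inner{x^*}{y-x}\leq f(x,y)\text{ for all }y\in U^s(x)\}.
\]
Condition (d) says that $f(\cdot,z)$ is a utility function for $\succ$. It is the only condition that our relations may violate.

\begin{proposition}\label{prop:f}
Every relation in $\cP(n,m)$ admits a continuous $f$ satisfying {\rm(a)}, {\rm(b)}, {\rm(c)} with $L=1$, {\rm(e)}, and
\begin{itemize}
\item[\rm(d$'$)] if $x\succeq y$, then $f(x,z)\geq f(y,z)$ for every $z$.
\end{itemize}
Moreover, $g(x)\in N_f(x)$ for every selection $g$ and every $x$.
\end{proposition}
\begin{proof}
Since $\|\nabla\phi_i\|^2\leq4(\phi_i-\min\phi_i)$, the functions $u_i:=-(\phi_i-\min\phi_i)^{1/2}$ are $1$-Lipschitz. Let $f(x,y)$ be the point nearest to $0$ in the convex hull of the numbers $u_i(x)-u_i(y)$. The listed conditions follow directly. If $y\succ x$, then $|f(x,y)|=\min_i(u_i(y)-u_i(x))$, so $B(y,|f(x,y)|)\subset U^s(x)$. Hence $\inner{g(x)}{y-x}\leq-|f(x,y)|=f(x,y)$.
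\end{proof}

\section{Obstructions to Convergence}\label{sec:lower}

We begin with an elementary case that displays the mechanism. We then give the two tools needed for randomized methods and prove the main results. The last subsection treats methods that see the whole normal cone.

\subsection{Two Ideal Points in the Plane}

Let $a=(-1,\alpha)$ and $b=(1,\beta)$, with $|\alpha|,|\beta|<1$. The losses $\frac12\|x-a\|^2$ and $\frac12\|x-b\|^2$ define a relation in $\cP(2,2)$ whose maximal elements form the segment $[a,b]$.

\begin{proposition}\label{prop:plane}
Every deterministic method fails on one of these relations, for some selection.
\end{proposition}
\begin{proof}
We choose the answers as the method runs, repeating the answer when a query is repeated. Call $(\alpha,\beta)$ \emph{consistent} if each query $x$ lies off the line through $a$ and $b$, and its answer is interior to the cone generated by $x-a$ and $x-b$. For finitely many queries this is an open condition. If a pair is consistent with the entire run, the answers extend to a selection for it.

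The run is divided into phases, with targets $\sigma=1/2$ and $\sigma=-1/2$ alternately. During a phase we describe a line by its height at abscissa $\sigma$ and its slope. In these coordinates we maintain a set $J\times E$ of consistent pairs, where $J$ is a non-degenerate compact interval and $E$ is a finite union of compact intervals. Each phase starts with a non-degenerate rectangle contained in the set left by the previous phase, if there is one.

Given a new query $x$, choose $h$ in the interior of $J$ with $p:=(\sigma,h)\neq x$, and answer $(x-p)/\|x-p\|$. This answer is consistent with every line through $p$ that misses $x$, so it excludes at most one slope at height $h$. Remove from $E$ an open interval around that slope, so short that the total length removed in the phase stays below half the initial length. By compactness, we can shrink $J$ around $h$ so that all of $J\times E$ is consistent. The phase ends when a new estimate has abscissa within $1/4$ of $\sigma$.

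If some phase never ends, two distinct lines crossing at abscissa $\sigma$ are consistent with the entire run. The estimates do not converge to the crossing point, so the method fails for one of the two. If every phase ends, the estimates diverge, and the nested compact sets contain a pair consistent with the entire run.
\end{proof}

Thus the answers reveal only one maximal element at a time, and this element can be moved indefinitely.

\subsection{A Family of Indistinguishable Relations}

Fix $1\leq d<n$ and write $x=(s,w)\in\R^d\times\R^{n-d}$. Let $\Delta\subset\R^d$ be a simplex with $0$ in its interior and vertices $a_0,\dots,a_d$ of norm at most $5$.

Let $\mu_k$ be a probability measure on $(\R^n)^k$, for each $k\geq1$. We say that $(\mu_k)$ \emph{approximates} a random sequence $(z_k)$ if
\[
\big|\mu_k(E)-\PP((z_1,\dots,z_k)\in E)\big|\leq2^{-k}
\]
for every $k$ and every Borel set $E$. The same term is used for real sequences. A \emph{rule} assigns to each finite sequence $(\mu_1,\dots,\mu_k)$ a point $p_k$ and a polygonal path $\Gamma_k\subset\operatorname{int}\Delta$ from $p_{k-1}$ to $p_k$, where $p_0=0$. A rule and an infinite sequence $(\mu_k)$ determine the compact set
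\[
K:=\bigcap_{j\geq1}\overline{\bigcup_{k\geq j}\Gamma_k}\subset\Delta.
\]
The next result says that the revealed maximal element can follow any rule, while the maximal elements that do not lie over $K$ remain hidden.

\begin{proposition}\label{prop:family}
Fix a method and a rule. There exist a random sequence $(z_k)$, measures $(\mu_k)$ approximating it, a point $w^*$, a number $\tau_0>0$, and instances $(\succeq_\tau,g^\tau)$ of $\cP(n,d+1)$ with regular selections, for $0\leq\tau\leq\tau_0$, with the following properties. Put $M_\tau:=\ME_{\succeq_\tau}$ and $K^*:=K\times\{w^*\}$.
\begin{enumerate}
\item $M_0=\Delta\times\{w^*\}$.
\item Each point outside $K^*$ belongs to $M_\tau$ for only finitely many $\tau$.
\item For $\tau=0$ and for almost every $\tau$, the estimates of the method on $(\succeq_\tau,g^\tau)$ are almost surely equal to $(z_k)$.
\item For almost every $\tau$, the success probability on $(\succeq_\tau,g^\tau)$ is at most the probability that $(z_k)$ converges to a point of $K^*$.
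\end{enumerate}
\end{proposition}
\begin{proof}
Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\Delta$, and put $\ell_i:=\lambda_i-\lambda_i(0)$. These linear forms sum to zero and vanish together only at $0$. So at any other point one of them is positive and one is negative. Fix a smooth $\zeta:\R\to[0,\infty[$ that is positive exactly on $]0,\infty[$. To smooth maps $\psi:\R^{n-d}\to\R$ and $H:\R^n\to\R^d$ we associate
\begin{equation}\label{eq:field}
\begin{gathered}
\phi_i(x):=\tfrac12\|s-a_i\|^2+\psi(w),\qquad
\pi_i(x):=\zeta\big(\|\nabla\psi(w)\|^2-\ell_i(H(x))\big),\\
G:=\sum_{i=0}^d\pi_i\nabla\phi_i.
\end{gathered}
\end{equation}
The \emph{field} of $(\psi,H)$ is $G/\|G\|$ where $G\neq0$, and $0$ elsewhere.

\medskip\noindent\emph{Step 1: an inductive construction.}
At stage $j$ we have a smooth strongly convex function $\psi_j$ with minimizer $w_j$, an open ball $J_j$ centered at $w_j$, a diffeomorphism $h_j$ of $\R^d$, and a smooth map $H_j$ with
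\[
H_j(s,w)=h_j(s)\quad\text{on }S_j:=\R^d\times J_j.
\]
Let $g_j$ be the field of $(\psi_j,H_j)$, and call \emph{run $j$} the run of the method with $g_j$. All runs use the same seed. We start from $\psi_0(w)=\frac12\|w\|^2$, $J_0=B(0,1)$ and $H_0(s,w)=h_0(s)=s$. Stage $j\geq1$ has four parts.

(i) If $j=2k+1$ with $k\geq1$, let $\mu_k$ be the law of the first $k$ estimates of run $2k$. The rule gives $p_k$ and $\Gamma_k$. Take a connected open set $V_k$ with $\Gamma_k\subset V_k\subset\operatorname{int}\Delta$, all of whose points are within $2^{-k}$ of $\Gamma_k$. There is a diffeomorphism $\gamma_k$ of $\R^d$ that is the identity outside $V_k$ and sends $p_k$ to $p_{k-1}$. Put $h_j:=h_{j-1}\circ\gamma_k$. For all other $j$, put $h_j:=h_{j-1}$. By induction, the only zero of $h_{2k+1}$ is $p_k$.

(ii) Take a smooth $\beta$ with compact support in $J_{j-1}$ and $\nabla\beta(w_{j-1})\neq0$. Put $\psi_j:=\psi_{j-1}+\varepsilon\beta$, where $\varepsilon>0$ is so small that the derivatives of $\varepsilon\beta$ of orders $0,\dots,j+1$ have norm at most $2^{-j-2}$. Then $\|\nabla^2\psi_j-I\|\leq1/4$ and $w_j\in J_{j-1}$. Distinct values of $\varepsilon$ give distinct minimizers, since $\nabla\psi_{j-1}$ and $\nabla\beta$ have no common zero. A probability measure has only countably many atoms. We can therefore choose $\varepsilon$ so that, almost surely, no query of run $j-1$ has second component $w_j$.

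(iii) Choose $J_j$ of radius at most $2^{-j}$, with $\overline{J_j}\subset J_{j-1}$, so small that the first $j$ queries of run $j-1$ all avoid $S_j$ with probability at least $1-2^{-j}$.

(iv) Take a smooth $\chi$ supported in $J_{j-1}$ and equal to $1$ on $J_j$, and put
\[
H_j(s,w):=H_{j-1}(s,w)+\chi(w)\big(h_j(s)-h_{j-1}(s)\big).
\]

Note that $g_j=g_{j-1}$ outside $S_{j-1}$. Let $q(j,k)$ be the probability that one of the first $k$ queries of run $j$ lies in $S_j$. If the first $k-1$ queries of run $j-1$ avoid $S_{j-1}$, then runs $j-1$ and $j$ have the same first $k$ queries. Hence $q(j,k)\leq q(j-1,k-1)+2^{-j}$ for $1\leq k\leq j$. Since $q(j,0)=0$, we obtain
\begin{equation}\label{eq:q}
q(j,k)\leq2^{k-j}\qquad(k\leq j).
\end{equation}

\medskip\noindent\emph{Step 2: passing to the limit.}
The balls $J_j$ have a single common point $w^*$. The functions $\psi_j$ converge, with all their derivatives, to a function $\psi$ with $\|\nabla^2\psi-I\|\leq1/4$ and $\nabla\psi(w^*)=0$.

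If $w\neq w^*$, a neighbourhood of $w$ misses $J_j$ for all large $j$. If $s\notin K$, a neighbourhood of $s$ misses $V_k$ for all large $k$. So near each point outside $K^*$ the sequence $(H_j)$ is eventually constant, and its limit $H$ is smooth on $\R^n\setminus K^*$. For $s\notin K$ and large $k$ we have $H(s,w^*)=h_{2k+1}(s)$ and $s\neq p_k$. Since every $\gamma_k$ fixes $\partial\Delta$ pointwise, it follows that
\begin{equation}\label{eq:H}
H(s,w^*)\neq0\ \text{ for }s\notin K,\qquad H(s,w^*)=s\ \text{ for }s\in\partial\Delta\setminus K.
\end{equation}

From now on $\phi_i$, $\pi_i$ and $G$ are given by \eqref{eq:field} for this pair $(\psi,H)$, the last two on $\R^n\setminus K^*$. At each point of this set some $\pi_i$ is positive, because $\nabla\psi(w)\neq0$ or $H(x)\neq0$. Let $g$ be the field of $(\psi,H)$, extended by $0$ on $K^*$. Let $(x_k)$ and $(z_k)$ be the queries and estimates of the run with $g$.

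We have $g=g_j$ outside $S_j$. By \eqref{eq:q}, except on an event of probability at most $2^{k-j}$, the first $k$ queries and estimates agree with those of run $j$, and these queries avoid $S_j$. Taking $j=2k$ shows that $(\mu_k)$ approximates $(z_k)$. Letting $j\to\infty$ shows that
\begin{equation}\label{eq:miss}
\text{almost surely, no }x_k\text{ lies in }\R^d\times\{w^*\}.
\end{equation}

\medskip\noindent\emph{Step 3: changing each loss where it has weight zero.}
Let $F_i$ be the union of $K^*$ and the closure of $\{\pi_i>0\}$. Take a smooth $b_i:\R^n\to[0,\infty[$ that is positive exactly on the open set $B(0,10)\setminus F_i$. Fix a unit vector $e\in\R^{n-d}$ and define $\succeq_\tau$ by the losses
\[
\phi_i^\tau(x):=\phi_i(x)+\tau\inner{e}{w-w^*}\,b_i(x),\qquad i=0,\dots,d.
\]
If $\tau_0$ is small, their Hessians lie between $\frac12I$ and $2I$ for $0\leq\tau\leq\tau_0$. The description of maximal elements in Lemma~\ref{lem:basic}, whose proof uses only convexity and differentiability, gives item~1.

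Since $\nabla b_i$ vanishes wherever $b_i$ does, $\nabla\phi_i^\tau=\nabla\phi_i$ on $F_i$ and outside $B(0,10)$. Therefore $K^*\subset M_\tau\subset B(0,10)$, and $\succeq_\tau$ belongs to $\cP(n,d+1)$. Moreover,
\[
G=\sum_i\pi_i\nabla\phi_i^\tau\quad\text{on }\R^n\setminus K^*,\text{ for every }\tau.
\]
By Lemma~\ref{lem:basic}, $G(x)$ is a non-zero normal vector for $\succeq_\tau$ at every $x\notin M_\tau$. So the map $g^\tau$, equal to $g$ outside $M_\tau$ and to $0$ on $M_\tau$, is a regular selection.

\medskip\noindent\emph{Step 4: proof of item 2.}
Let $x=(s,w)\notin K^*$. Suppose first that $w\neq w^*$. The $d+1$ vectors $\nabla\phi_i(x)=(s-a_i,\nabla\psi(w))$ are linearly independent, because $\nabla\psi(w)\neq0$ and the $a_i$ are affinely independent. The Gram determinant of the vectors $\nabla\phi_i^\tau(x)$ is thus a non-zero polynomial in $\tau$. It vanishes whenever $x\in M_\tau$, so this happens for finitely many $\tau$.

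Suppose now that $w=w^*$ and $x\in M_\tau$ with $\tau>0$. Here $\nabla\phi_i^\tau(x)=(s-a_i,\tau b_i(x)e)$, so Lemma~\ref{lem:basic} gives
\[
s\in\Delta\quad\text{and}\quad\sum_i\lambda_i(s)b_i(x)=0.
\]
By \eqref{eq:H}, there is $i$ with $\ell_i(H(x))>0$. Then $\pi_i$ vanishes near $x$, so $b_i(x)>0$. Also $\lambda_i(s)>0$. This is clear if $s\in\operatorname{int}\Delta$, and if $s\in\partial\Delta$ then \eqref{eq:H} gives $\lambda_i(s)>\lambda_i(0)>0$. This is a contradiction.

\medskip\noindent\emph{Step 5: proof of items 3 and 4.}
The set $\{(\tau,x):x\in M_\tau\}$ is closed. By item~2 and Fubini's theorem, every finite Borel measure vanishes on $M_\tau\setminus K^*$ for almost every $\tau$. Apply this to the law of each $x_k$, and use \eqref{eq:miss}. For $\tau=0$ and for almost every $\tau$, almost surely no $x_k$ lies in $M_\tau$, so the runs with $g$ and $g^\tau$ coincide. This is item~3. Applying the same fact to the law of $\lim z_k$, on the event that the limit exists, gives item~4.
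\end{proof}

\subsection{Avoiding the Limit of a Random Sequence}

We now need a rule for which $K$ misses the limit of the estimates, even though the estimates react to the rule. In the following lemma, words are finite strings of zeros and ones, including the empty string.

\begin{lemma}\label{lem:avoid}
Let $r\geq1$. For each word $\sigma$ of length at most $r$, let $C_\sigma\subset\R$ be non-empty and compact. Assume that $C_{\sigma0}$ and $C_{\sigma1}$ are disjoint subsets of $C_\sigma$ whenever $\sigma$ has length less than $r$. Then one can assign to each $(\mu_1,\dots,\mu_k)$ a word $\sigma_k$ of length $r$ with the following property. Whenever $(\mu_k)$ approximates a real random sequence $(\xi_k)$, there is a word $\sigma$ that is a prefix of $\sigma_k$ for all large $k$ and satisfies
\[
\PP\big((\xi_k)\text{ converges to a point of }C_\sigma\big)\leq4/r.
\]
\end{lemma}
\begin{proof}
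Choose $\rho>0$ with $\dist(C_{\sigma0},C_{\sigma1})>2\rho$ for all $\sigma$. For $e\in\{0,1\}$ define the open set
\[
O_{\sigma e}:=\{t\in\R:\dist(t,C_\sigma)<\rho,\ \dist(t,C_{\sigma e})>\rho\}.
\]
Then $C_\sigma\subset O_{\sigma0}\cup O_{\sigma1}$. If $\sigma'$ properly extends $\sigma e$, the points of $O_{\sigma'}$ are within $\rho$ of $C_{\sigma e}$, so $O_{\sigma'}\cap O_{\sigma e}=\emptyset$.

For a non-empty word $\sigma$, let $T_k(\sigma)$ be the least integer $T\geq1$ such that
\[
\mu_j\big(\{t\in\R^j:t_T,\dots,t_j\in O_\sigma\}\big)\geq2/r\quad\text{for all }j\text{ with }T\leq j\leq k.
\]
This number is at most $k+1$ and is non-decreasing in $k$. We build $\sigma_k$ letter by letter: a prefix $\sigma$ is followed by the letter $e$ with the smaller $T_k(\sigma e)$, and by $0$ in case of a tie.

Suppose that $(\mu_k)$ approximates $(\xi_k)$. Let $v(\sigma)$ be the probability that $\xi_k\in O_\sigma$ for all large $k$, and call $\sigma$ \emph{heavy} if $T_k(\sigma)$ is bounded in $k$. If $\sigma$ is heavy, there is $T$ with $\PP(\xi_T,\dots,\xi_j\in O_\sigma)\geq2/r-2^{-j}$ for all $j\geq T$, so $v(\sigma)\geq2/r$. Conversely, if $v(\sigma)>2/r$, there is $T$ with $\PP(\xi_j\in O_\sigma\text{ for all }j\geq T)\geq2/r+2^{-T}$, so $\sigma$ is heavy.

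Let $\sigma$, of length less than $r$, be a prefix of $\sigma_k$ for all large $k$. If $\sigma0$ or $\sigma1$ is heavy, the next letter of $\sigma_k$ is eventually a constant $e$, and $\sigma e$ is heavy. Starting from the empty word, this cannot happen $r$ times, since we would obtain $r$ disjoint events of probability at least $2/r$. We therefore reach an eventual prefix $\sigma$ such that neither $\sigma0$ nor $\sigma1$ is heavy. A sequence converging to a point of $C_\sigma$ eventually stays in $O_{\sigma0}$ or eventually stays in $O_{\sigma1}$. This has probability at most $v(\sigma0)+v(\sigma1)\leq4/r$.
\end{proof}

\subsection{Non-convergence Results}

The two tools combine to give our main result.

\begin{theorem}\label{thm:main}
Fix a method on $\R^n$.
\begin{enumerate}
\item If $n\geq2$ and $\eta>0$, there is an instance of $\cP(n,2)$ with a regular selection on which the success probability is at most $\eta$.
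\item If $n\geq3$, there is an instance of $\cP(n,3)$ with a regular selection on which the success probability is zero.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take $d=1$, $\Delta=[-1,2]$ and an integer $r\geq4/\eta$. Let $C_\sigma$ be the closed intervals of the middle-thirds construction in $[0,1]$. Given $\mu_1,\dots,\mu_k$, take their images under the maps that keep the first coordinate of each estimate, and let $\sigma_k$ be the word assigned by Lemma~\ref{lem:avoid}. Let $p_k$ be the left endpoint of $C_{\sigma_k}$, and $\Gamma_k$ the segment from $p_{k-1}$ to $p_k$.

Apply Proposition~\ref{prop:family} to this rule, and let $\sigma$ be the word given by the lemma for the first coordinates of $(z_k)$. Since $C_\sigma$ is an interval, it contains $\Gamma_k$ for all large $k$, and hence contains $K$. By item~4 of the proposition, the success probability is at most $4/r$ for almost every $\tau$.

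\smallskip
2. Take $d=2$, and let $\Delta$ have vertices $(-1,-1)$, $(4,-1)$ and $(-1,4)$. Its interior contains $[0,1]^2$. Identify the middle-thirds Cantor set $C$ with $\{0,1\}^{\mathbb N}$, and divide the digits into consecutive blocks of lengths $1,2,3,\dots$. Let $C^r_\sigma$ be the set of points of $C$ whose $r$-th block begins with $\sigma$. For each $r$, these sets satisfy the assumptions of Lemma~\ref{lem:avoid}.

Given $\mu_j$, let $\bar\mu_j$ be the average of its two images on $\R^j$ obtained by keeping the first, respectively the second, coordinate of every estimate. For each $r$, the lemma assigns a word $\sigma_k^r$ to $(\bar\mu_1,\dots,\bar\mu_k)$. Let $\alpha_k\in C$ be the point whose $r$-th block is $\sigma_k^r$ for every $r$, and let $\alpha_0=0$. Put $p_k:=(\alpha_k,\alpha_k)$. Let $\Gamma_k$ consist of the two segments joining $p_{k-1}$ to $p_k$ through $(\alpha_k,\alpha_{k-1})$.

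Apply Proposition~\ref{prop:family} to this rule, and let $A$ be the set of cluster points of $(\alpha_k)$. Every point of $\Gamma_k$ has a coordinate equal to $\alpha_{k-1}$ or $\alpha_k$. Hence
\[
K\subset(A\times[0,1])\cup([0,1]\times A).
\]
Let $\iota\in\{1,2\}$ be uniform and independent of the seed, and let $\xi_k$ be coordinate $\iota$ of $z_k$. Then $(\bar\mu_k)$ approximates $(\xi_k)$. For each $r$, the lemma gives a word $\sigma$ such that $A\subset C^r_\sigma$ and $(\xi_k)$ converges to a point of $C^r_\sigma$ with probability at most $4/r$. Therefore
\[
\PP\big((z_k)\text{ converges to a point of }K^*\big)\leq2\,\PP\big((\xi_k)\text{ converges to a point of }A\big)\leq8/r
\]
for every $r$. The left-hand side is zero, and item~4 of the proposition applies.
\end{proof}

\begin{remark}
For any initial point and step sizes, iteration \eqref{eq:iter} with $x_k^*=g(x_k)$ and $z_k=x_k$ is a method. By Proposition~\ref{prop:f}, condition (d) in the convergence theorem of \cite{BCG} cannot be weakened to (d$'$) when $n\geq2$. Theorem~\ref{thm:main} shows that this remains so under averaging, restarts, cutting planes, or any other use of the same vectors. It matters that the method does not choose its normal vector. If it could always ask for the direction of $\nabla\phi_1$, it would simply minimize $\phi_1$.
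\end{remark}

A method may still satisfy $\dist(z_k,\ME_\succeq)\to0$ on every instance, see Proposition~\ref{prop:approach}. The next result shows that such a method cannot be guaranteed to confine its cluster points to any smaller set.

\begin{theorem}\label{thm:cluster}
Let $2\leq m\leq n$. Suppose that a method satisfies $\dist(z_k,\ME_\succeq)\to0$ almost surely on every instance of $\cP(n,m)$. Then there is an instance of $\cP(n,m)$, with a regular selection, for which $\ME_\succeq$ is a simplex of dimension $m-1$ and, almost surely, every maximal element is a cluster point of $(z_k)$.
\end{theorem}
\begin{proof}
Take $d=m-1$ and a dense sequence $(y_l)$ in $\operatorname{int}\Delta$. Denote by $s_k$ the component of $z_k$ in $\R^d$. The rule keeps a counter $l$, initially $1$. At time $k$ it increases $l$ by one if $\mu_k$ gives probability greater than $1-1/l$ to the event $\|s_k-y_l\|<1/l$. It then puts $p_k:=y_l$, and $\Gamma_k$ is a segment. Apply Proposition~\ref{prop:family}.

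Suppose that the counter stops at $l$, so that $K=\{y_l\}$. Choose a sequence of distinct values of $\tau$ for which item~3 holds. Almost surely, $(z_k)$ is bounded and its cluster points belong to all the corresponding sets $M_\tau$. By item~2, $z_k\to(y_l,w^*)$ almost surely. But then the counter increases again, a contradiction.

So there are times $k_l\to\infty$ with $\PP(\|s_{k_l}-y_l\|<1/l)\to1$. An open ball $B$ meeting $\Delta$ contains $B(y_l,1/l)$ for infinitely many $l$. Hence $s_k\in B$ infinitely often, almost surely. Using a countable base, almost surely every point of $\Delta$ is a cluster point of $(s_k)$. Now take $\tau=0$. The maximal elements form $\Delta\times\{w^*\}$, and by assumption the second component of $z_k$ tends to $w^*$ almost surely.
\end{proof}

\subsection{On the Use of the Whole Normal Cone}

Outside $\cP(n,m)$, the choice of a normal vector can be eliminated without losing transitivity. For $v\in\R^n$ put
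\[
D(v):=\{x^*\in\R^n:\sqrt2\,\inner{x^*}{v}\geq\|x^*\|\,\|v\|\}.
\]
This is the circular cone with axis $v$ and half-angle $\pi/4$ if $v\neq0$, and $D(0)=\R^n$.

\begin{lemma}\label{lem:tents}
Let $n\geq2$, let $M\subset\R^n$ be closed, let $g$ be a continuous unit vector field on $\R^n\setminus M$, and let $\nu$ be a finite Borel measure on $\R^n$. There is a continuous, convex$^s$ partial order whose set $M'$ of maximal elements satisfies $M\subset M'$ and $\nu(M'\setminus M)=0$, and for which $N(x)=D(g(x))$ at every $x\notin M'$.
\end{lemma}
\begin{proof}
In an orthonormal affine coordinate system $x=(x',t)\in\R^{n-1}\times\R$, associate to each non-empty bounded open convex set $E\subset\R^{n-1}$ the set
\[
\widehat E:=\{(x',t):t>0,\ \overline B(x',2t)\subset E\}.
\]
It is open and convex, and its closure contains $E\times\{0\}$. We call $\widehat E$ a \emph{tent} if $E$ is a ball, $\widehat E$ misses $M$, and $g$ makes an angle less than $\pi/12$ with the vector $(0,1)$ throughout $\widehat E$.

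We first define the relation inside a tent. For $x=(x',t)\in\widehat E$, let $C(x)$ be the open cone of vectors making an angle less than $\pi/4$ with $-g(x)$. Put
\[
E_x:=\{y':(y',0)\in x+C(x)\},\qquad U^s(x):=\widehat{E_x}.
\]
The vectors of $C(x)$ make an angle less than $\pi/3$ with $(0,-1)$. So $E_x\subset B(x',\sqrt3\,t)\subset E$, and $(E_x\times\{0\})-x$ generates $C(x)$. In particular, $U^s(x)$ is a non-empty convex subset of the tent. Since $g$ is continuous and closed balls are compact, the condition $y\in U^s(x)$ is open in $(x,y)$.

Let $y=(y',u)\in U^s(x)$. Then $E_y\subset\overline B(y',2u)\subset E_x$, so $U^s(y)\subset U^s(x)$, which is transitivity. Also $\|y'-x'\|<2(t-u)$. Hence $u<t$, which gives irreflexivity. The same inequality shows that the ray from $x$ through $y$ meets $\R^{n-1}\times\{0\}$ within distance $2u$ of $(y',0)$, and thus in $E_x\times\{0\}$. So $U^s(x)\subset x+C(x)$. It follows that $N(x)$ is the polar cone of $C(x)$, which is $D(g(x))$.

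It remains to find disjoint tents covering $\nu$-almost all of $\R^n\setminus M$. We then put $U^s(x):=\emptyset$ outside the tents and take the reflexive closure.

Translate the dyadic grid so that all its faces are $\nu$-null. Up to these faces, $\R^n\setminus M$ is a countable disjoint union of open cubes, on each of which $g$ makes an angle less than $\pi/12$ with a fixed vector. Let $O$ be an open subset of such a cube, and let $O'\subset O$ be compact with $\nu(O')\geq\nu(O)/2$. Take a lattice packing by translates of a set $\widehat E$, where $E$ is a ball and the last axis has the direction of that vector. Its density $\kappa>0$ can be taken to depend only on $n$. Scale it so that each member meeting $O'$ lies in $O$.

A uniformly random translate of the packing covers each point with probability $\kappa$, and almost surely its members have $\nu$-null boundaries. So $O$ contains finitely many disjoint tents with null boundaries and total measure at least $\kappa\nu(O)/2$. Start with the whole cube, remove the closures of these tents, and repeat. The uncovered measure tends to zero.
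\end{proof}

A \emph{cone method} is defined like a method, except that the answer to $x_k$ is the whole cone $N(x_k)$. For measurability, closed cones are identified with their intersections with $\overline B(0,1)$, under the Hausdorff metric.

\begin{theorem}\label{thm:cone}
Let $n\geq2$ and $\eta>0$. For every cone method there is a continuous, convex$^s$ partial order on $\R^n$, having maximal elements, on which the success probability is at most $\eta$. If $n\geq3$, there is one on which it is zero.
\end{theorem}
\begin{proof}
Turn the cone method into a method by passing it $D(v)$ whenever the answer is $v$. Let $(\succeq,g)$ be the instance given by Theorem~\ref{thm:main} for this method, and put $M:=\ME_\succeq$. For its run, define
\[
\nu(E):=\sum_{k\geq1}2^{-k}\,\PP(x_k\in E)+\PP\big((z_k)\text{ converges to a point of }E\big),
\]
and apply Lemma~\ref{lem:tents}. The normal cone of the new relation equals $D(g(x))$ except on $M'\setminus M$. Almost surely this set is never queried, so the run is unchanged. The probability of converging to a point of $M'\setminus M$ is also zero, so the success probability is unchanged.
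\end{proof}

\section{Algorithms to Approach Maximal Elements}\label{sec:algo}

We first construct methods that approach the set of maximal elements. We then use them to show that the restrictions on the dimension and on the number of utilities in Theorem~\ref{thm:main} are necessary.

\subsection{Convergence to the Set of Maximal Elements}

We use Browder's theorem \cite{Browder}: if $X\subset\R^n$ is non-empty, compact and convex and $\Phi:[0,R]\times X\to X$ is continuous, then $\{(r,x):\Phi(r,x)=x\}$ has a connected subset meeting both $\{0\}\times X$ and $\{R\}\times X$.

\begin{proposition}\label{prop:approach}
For each of the following properties, there is a deterministic method that has it on every instance of $\cP(n,m)$, for all $m$.
\begin{enumerate}
\item $\dist(z_k,\ME_\succeq)\leq C_nk^{-1/n}$ for all $k$, where $C_n$ depends only on $n$.
\item $\dist(z_k,\ME_\succeq)\to0$ and $\|z_{k+1}-z_k\|\to0$.
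\end{enumerate}
\end{proposition}
\begin{proof}
Let $X:=\overline B(0,60)$. For each integer $r\geq1$, take $O(r^n)$ nodes $y\in X$ and a continuous partition of unity $(\chi_y)$ on $X$, with $\chi_y$ supported in $B(y,1/r)$. Put $F_r:=\sum_y\chi_y\,g(y)$ and $F_0(x):=x$. Define $F_r$ for real $r\geq0$ by piecewise affine interpolation in $r$.

By Lemma~\ref{lem:basic}, for each node there is $c(y)\in\Lambda$ such that $g(y)$ is a positive multiple of $\nabla\phi_{c(y)}(y)$. The minimizer $\hat y$ of $\phi_{c(y)}$ has norm at most $10$, and the Hessian bounds give $\inner{g(y)}{y-\hat y}\geq\|y-\hat y\|/4$. If $\|x\|=60$ and $\|y-x\|\leq1$, it follows that $\inner{g(y)}{x}\geq49/4-11>0$. Thus $\inner{F_r(x)}{x}>0$ on $\partial X$. Consequently, the zeros of $F_r$ are the fixed points of $x\mapsto\Pi_X(x-F_r(x))$, where $\Pi_X$ is the projection onto $X$. In particular, zeros exist.

Let $F_r(z)=0$ with $r\geq1$. Then a convex combination of vectors $\nabla\phi_{c(y)}(y)$ with $\|y-z\|\leq1/\lfloor r\rfloor$ vanishes. If $c$ is the same combination of the weights $c(y)$, then $\|\nabla\phi_c(z)\|\leq2/\lfloor r\rfloor$. Strong convexity gives
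\begin{equation}\label{eq:dist}
\dist(z,\ME_\succeq)\leq4/\lfloor r\rfloor.
\end{equation}

1. Query the nodes for $r=1,2,4,\dots$ in turn. The estimate is the lexicographically least zero of the last completed $F_r$, and $0$ until $F_1$ is complete. The bound follows from \eqref{eq:dist}.

2. Cover $[0,\infty[\,\times X$ by cells $[j,j+1]\times Q$, where $j\geq0$ is an integer and $Q$ ranges over a finite cover of $X$ by compact subsets of diameter at most $1/(j+1)$. Consider the graph whose vertices are the cells meeting $\{(r,x):F_r(x)=0\}$, two cells being adjacent when they intersect. It is locally finite, and finitely many queries decide whether a cell is a vertex. Since $0$ is the only zero of $F_0$, Browder's theorem shows that a cell containing $(0,0)$ lies in an infinite component.

Explore this component by depth-first search, making at most one move per step and backtracking along edges. The estimate is a prescribed point of the set $Q$ of the current cell. The search never ends and uses each edge at most twice, so it visits each cell finitely often. Hence $j\to\infty$, and both claims follow from \eqref{eq:dist} and the size of the sets $Q$.
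\end{proof}

\subsection{Convergence to a Maximal Element}

\begin{theorem}\label{thm:positive}
\begin{enumerate}
\item If $\min\{n,m\}=1$, a deterministic method succeeds on every instance of $\cP(n,m)$.
\item If $\min\{n,m\}=2$, there is a method that succeeds with positive probability on every instance of $\cP(n,m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $M:=\ME_\succeq$.

1. If $m=1$, then $M$ is a point and Proposition~\ref{prop:approach} applies. If $n=1$, then $M$ is an interval, with $g=-1$ on its left and $g=1$ on its right. Bisection of $[-10,10]$ succeeds.

2. Run the method in item~2 of Proposition~\ref{prop:approach}, and call its estimates $y_k$. Choose one of the following three options, each with probability $1/3$.
\begin{itemize}
\item[(A)] Put $z_k:=y_k$.
\item[(B)] Draw a standard Gaussian vector and use it as $z_k$ for all $k$.
\item[(C)] Draw independently a uniform coordinate $\iota$, a standard Gaussian number $t$, and an open ball $B$ with rational center and radius, each such ball having positive probability. Call $y_j$ a \emph{crossing} if $t$ lies between coordinate $\iota$ of $y_{j-1}$ and coordinate $\iota$ of $y_j$, endpoints included. Let $z_k$ be the latest crossing in $B$, or $0$ if there has been none.
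\end{itemize}
If $(y_k)$ converges, (A) succeeds. If $M$ has an interior point, (B) succeeds with positive probability. Suppose that neither holds. Since $(y_k)$ is bounded, some coordinate $\iota$ has distinct lower and upper limits $t_-<t_+$.

By Lemma~\ref{lem:basic}, $M$ is the image of the map $\hat x(c):=\operatorname{argmin}\phi_c$. By the implicit function theorem, this map is smooth on each relatively open face of $\Lambda$. Its rank there is at most one. This is clear if $m=2$, and if $n=2$ it holds because $M$ has empty interior.

By Sard's theorem, almost every $t\in\,]t_-,t_+[$ is a regular value of the coordinate $\hat x_\iota$ on every face. Fix such a $t$. In each face, $\{\hat x_\iota=t\}$ is a submanifold with tangent spaces $\ker D\hat x_\iota=\ker D\hat x$. So $\hat x$ is constant on each of its countably many components, and $M\cap\{x:x_\iota=t\}$ is countable.

There are infinitely many crossings. Since $\|y_{k+1}-y_k\|\to0$, their cluster points form a non-empty compact subset of this countable set. That subset has an isolated point $z$. Some rational ball $B$ contains $z$ and has no other point of the subset in its closure. For this ball, the estimates in (C) converge to $z\in M$. Such a ball exists for almost every $t\in\,]t_-,t_+[$, so (C) succeeds with positive probability.
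\end{proof}

\section{Conclusions}

The convergence theorem of \cite{BCG} cannot be extended from one utility function to two, in any dimension $n\geq2$, by any method that uses arbitrary normal vectors. For the class $\cP(n,m)$, convergence to a maximal element can be guaranteed exactly when $\min\{n,m\}=1$, and a positive probability of it can be guaranteed exactly when $\min\{n,m\}\leq2$. Convergence to the set of maximal elements remains possible for all $n$ and $m$, with an explicit rate, but the estimates may be forced to accumulate at every point of that set.

For general continuous, convex$^s$ partial orders, the impossibility results persist when the whole normal cone is known. Convergence theorems for incomplete preferences must therefore assume more than continuity, convexity$^s$ and transitivity, or use information beyond normal cones.

\end{document}
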